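\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Logarithmic Age of Gossip in Intermittently Fully Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that gossip at bounded rates over a topology selected by a finite, irreducible continuous time Markov chain (CTMC). The transition rates of the CTMC do not depend on $n$, and one of its states is the fully connected network. Srivastava, Maranzatto and Ulukus showed that, in this setting, a Poisson source generates $\Theta(\log n)$ new versions, with high probability, while one update spreads to all nodes. We give a short, self-contained proof of both bounds in their theorem. The lower bound follows from the expected number of updated nodes. For the upper bound, we multiply the ratio of non-updated to updated nodes by a weight that depends on the current topology, and check that the product decays exponentially in expectation. The proof does not split the spread into phases, change time, or estimate how long the CTMC stays in any state over the course of the spread.
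\end{abstract}

\section{Introduction}\label{sec:intro}
Vehicles, drones and sensors often learn about a changing source by gossiping with their neighbors, over links that come and go. What matters in such networks is how fresh the information at each node is. The age of information \cite{kaul12} measures freshness in units of time, and the version age measures it by the number of source versions that a node has missed.

For static networks, Yates \cite{yates21} found that the average version age is $\Theta(\log n)$ under full connectivity. \cite{buyukates22} obtains $\Theta(\sqrt{n})$ for the ring, and \cite{maranzatto24} relates version age on general graphs to first passage percolation. Further results are surveyed in \cite{kaswan23}.

Srivastava, Maranzatto and Ulukus \cite{smu24} let the topology switch according to a continuous time Markov chain (CTMC) with constant rates and a fully connected state. Their main theorem states that the source generates $\Theta(\log n)$ versions during the spread of one update. The proof first computes the mean and variance of the spreading time in the static fully connected network, following Janson \cite{janson99}. It then controls the time spent in the fully connected state through the mean and variance of a random sum of phase-type return times. Finally, it joins the fully connected intervals together and counts the versions generated. The lower bound is argued by comparison with a static network. As \cite{smu24} notes, the ergodic theorem can replace the second step, which leaves the other steps in place. The sequel \cite{smu25} applies the same plan to two general topologies with switching rates that depend on $n$, a setting that we do not treat.

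Related bounds for rumor spreading typically use two phases, before and after half of the nodes are informed. Mosk-Aoyama and Shah \cite{mosk08} work on static graphs, and track the reciprocal of the number of informed nodes in the first phase and the number of uninformed nodes in the second. Pourmiri and Mans \cite{pourmiri20} treat push-pull on graphs that change at integer times, and divide each phase into logarithmically many stages. A split into two phases is also suggested in \cite[Sec.~6]{kotzing24} as a way of applying multiplicative drift \cite{doerr12} to the complete graph.

In this work, we prove the main theorem of \cite{smu24} with one drift inequality for each bound. When $m$ nodes hold the update, we track $(n-m)/m$. This is the product of the two quantities used in \cite{mosk08}, and is also the classical substitution that linearizes the logistic equation. It never increases, and under full connectivity it contracts at a rate bounded below for all $m$, so no phases are needed. We then multiply it by a weight that depends on the topology. Such weights are a standard device for regime-switching diffusions \cite{mao06}, \cite[Thm.~2.5]{shao14}; ours is simply a mean waiting time. Our contribution is this combination, which replaces the static analysis, the occupation time estimate and the joining of intervals by a single calculation. The lower bound is the usual first moment bound for a branching process. None of the results cited above is used in the proof. We need only Kolmogorov's forward equation and first-step analysis for finite chains, and the inequalities of Markov and Chebyshev. We do not seek sharp constants.

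\section{System Model}\label{sec:model}
We use the model of \cite{smu24}. There is a source and a set $\mathcal{N}=\{1,\ldots,n\}$ of nodes, with $n\geq 2$. New versions appear at the source according to a Poisson process $N_0$ of rate $\lambda_e$, and $N_0(A)$ denotes their number in a time interval $A$. The source transmits its current version to node $j$ at rate $\lambda_{0j}$, with $\sum_j\lambda_{0j}=\lambda_s$. Each node keeps the newest version it has seen. The version age $X_i(t)$ is the number of versions by which node $i$ trails the source at time $t$.

The topology $\sigma(t)$ is a CTMC on a fixed finite set $\mathcal{K}$, with transition rates $q_{kl}$ for $l\neq k$ and exit rates $q_k=\sum_{l\neq k}q_{kl}$. While $\sigma(t)=k$, node $i$ pushes its version to node $j$ as a Poisson process of rate $\lambda_{ij}^{(k)}$, where
\begin{align}
    \sum_{j\neq i}\lambda_{ij}^{(k)}\leq\lambda,\qquad i\in\mathcal{N},\ k\in\mathcal{K}. \label{eq:budget}
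\end{align}
This includes the case of equality in \cite{smu24}, as well as isolated nodes. The CTMC and all the underlying Poisson processes are independent.

The rates $\lambda_e$, $\lambda_s$ and $\lambda$ are positive constants, and logarithms are natural. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\section{Spread of an Update With a Fully Connected State and Constant CTMC Rates}\label{sec:main}
In this section, the CTMC is irreducible and its rates do not depend on $n$. One state $F\in\mathcal{K}$ is fully connected, i.e., $\lambda_{ij}^{(F)}=\frac{\lambda}{n-1}$ for all $i\neq j$. The other topologies are subject only to \eqref{eq:budget}. The initial distribution of the CTMC is arbitrary, so the stationary start of \cite{smu24} is a special case. The following is \cite[Thm.~1]{smu24}, with explicit constants.

\begin{theorem}\label{thm:main}
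    Under these assumptions, let the source send a single update, to node $1$ at time $0$, and let $T$ be the first time at which every node has it. There is a constant $W$, depending only on $\lambda$ and the CTMC rates, such that w.h.p.
    \begin{align}
        \frac{\lambda_e}{3\lambda}\log n\leq N_0([0,T])\leq 4\lambda_e W\log n. \label{eq:main}
    \end{align}
    In particular, $N_0([0,T])=\Theta(\log n)$ w.h.p.
\end{theorem}

We prove the theorem through two lemmas, one for each tail of $T$. Let $S(t)$ be the set of nodes that have the update at time $t$. Then, $Z(t)=(\sigma(t),S(t))$ is a finite state CTMC, whose generator we denote by $L$. In state $(k,S)$, we write $m=|S|$. Either the topology jumps, or $m$ increases by one, and the latter happens at rate
\begin{align}
    r=\sum_{i\in S,\,j\notin S}\lambda_{ij}^{(k)}.
\end{align}
For any function $f$ of the state and any real $c$,
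\begin{align}
    Lf\leq cf \ \Longrightarrow\ \mathbb{E}[f(Z(t))]\leq e^{ct}\,\mathbb{E}[f(Z(0))]. \label{eq:drift}
\end{align}
Indeed, by the forward equation, $e^{-ct}\mathbb{E}[f(Z(t))]$ has derivative $e^{-ct}\mathbb{E}[(Lf-cf)(Z(t))]\leq 0$.

\begin{lemma}\label{lem:lower}
    For all $t\geq 0$, we have $\mathbb{E}[|S(t)|]\leq e^{\lambda t}$ and $\mathbb{P}[T\leq t]\leq e^{\lambda t}/n$.
\end{lemma}

\begin{Proof}
    By \eqref{eq:budget}, $Lm=r\leq\lambda m$, so \eqref{eq:drift} gives the first bound. Since $T\leq t$ means $|S(t)|=n$, Markov's inequality gives the second.
\end{Proof}

Next, we define the weights. Consider an auxiliary alarm that rings at rate $a_k$ in topology $k$, where $a_F=\lambda/2$ and $a_k=0$ for $k\neq F$. Let $w_k$ be the mean time until it first rings, starting from $k$, and let $W=\max_k w_k$. These numbers do not depend on $n$. They are finite because $\mathcal{K}$ is finite and $F$ can be reached from every state, and $w_k\geq 2/\lambda$ because the rate of the alarm never exceeds $\lambda/2$. Conditioning on the first jump or ring gives $(q_k+a_k)w_k=1+\sum_{l\neq k}q_{kl}w_l$, that is,
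\begin{align}
    \sum_{l\neq k}q_{kl}(w_l-w_k)=a_kw_k-1. \label{eq:weights}
\end{align}

\begin{lemma}\label{lem:upper}
    For all $t\geq 0$, we have $\mathbb{P}[T>t]\leq\lambda Wn^2e^{-t/W}$.
\end{lemma}

\begin{Proof}
    Let $y=(n-m)/m$. Each newly updated node lowers $y$ by $\frac{n}{m(m+1)}$, so $Ly\leq 0$ in every topology. In topology $F$, we have $r=\frac{\lambda m(n-m)}{n-1}$, and therefore
    \begin{align}
        Ly=-\lambda\cdot\frac{n}{n-1}\cdot\frac{m}{m+1}\cdot y\leq-\frac{\lambda}{2}\,y.
    \end{align}
    Thus, $Ly\leq-a_ky$ in every state. Now let $f=w_ky$. A jump of the topology changes only $w_k$, and a transmission changes only $y$. Hence, by \eqref{eq:weights},
    \begin{align}
        Lf=(a_kw_k-1)\,y+w_k\,Ly\leq-y\leq-\frac{f}{W}.
    \end{align}
    Since $f(Z(0))\leq Wn$, \eqref{eq:drift} gives $\mathbb{E}[f(Z(t))]\leq Wne^{-t/W}$. If $T>t$, then $y\geq 1/n$ at time $t$, so $f(Z(t))\geq\frac{1}{\lambda n}$. As $f\geq 0$, Markov's inequality completes the proof.
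\end{Proof}

Theorem~\ref{thm:main} now follows by evaluating $N_0$ at two deterministic times.

\begin{Proof}
    Let $t_1=\frac{\log n}{2\lambda}$ and $t_2=3W\log n$. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, $t_1<T\leq t_2$ with probability at least $1-n^{-1/2}-\lambda W/n$. On this event,
    \begin{align}
        N_0([0,t_1])\leq N_0([0,T])\leq N_0([0,t_2]). \label{eq:sandwich}
    \end{align}
    The variable $N_0([0,t])$ has mean and variance $\lambda_et$, so Chebyshev's inequality gives
    \begin{align}
        \mathbb{P}\Big[\big|N_0([0,t])-\lambda_et\big|>\frac{\lambda_et}{3}\Big]\leq\frac{9}{\lambda_et}. \label{eq:poisson}
    \end{align}
    Thus, w.h.p., the left side of \eqref{eq:sandwich} is at least $\frac{2}{3}\lambda_et_1$ and the right side is at most $\frac{4}{3}\lambda_et_2$. This is \eqref{eq:main}.
\end{Proof}

\section{Consequences}\label{sec:consequences}
This section is not needed for Theorem~\ref{thm:main}. First, we let the source transmit continually, and recover the logarithmic version age of a typical node that \cite{smu24} draws from the theorem.

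\begin{corollary}\label{cor:age}
    Under the assumptions on the topologies and the CTMC in Section~\ref{sec:main}, let the source transmit at total rate $\lambda_s$. Fix any deterministic time $t=t(n)\geq(3W+1)\log n$. Then, w.h.p., $\max_iX_i(t)=O(\log n)$, and all but $n^{2/3}$ nodes have $X_i(t)=\Omega(\log n)$.
\end{corollary}

\begin{Proof}
    Say that a source transmission reaches a node if a time-ordered chain of pushes leads from its recipient to that node. Both lemmas hold for any initial node and topology. Since the source transmissions are independent of the pushes and the CTMC, we may condition on them and apply the lemmas to the set reached by each one.

    With probability $1-n^{-\lambda_s}$, the source transmits during $[t-t_2-\log n,\,t-t_2]$. By Lemma~\ref{lem:upper}, the first such transmission reaches every node by time $t$ w.h.p. In that case, $X_i(t)\leq N_0([t-t_2-\log n,\,t])$ for all $i$.

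    The source makes $\lambda_st_1$ transmissions on average during $[t-t_1,t]$. By Lemma~\ref{lem:lower}, each reaches at most $\sqrt{n}$ nodes on average by time $t$. By Markov's inequality, together they reach at most $n^{2/3}$ nodes w.h.p. Every other node has $X_i(t)\geq N_0((t-t_1,t])$. Applying \eqref{eq:poisson} to the two intervals proves both claims.
\end{Proof}

Second, the proof of Theorem~\ref{thm:main} uses the constancy of the CTMC rates only to keep $W$ bounded. Let $h_k$ be the mean time to hit $F$ from $k$, with $h_F=0$. Then, $w_k=h_k+w_F$, and \eqref{eq:weights} at $k=F$ gives
\begin{align}
    W=\max_kh_k+\frac{2}{\lambda}\Big(1+\sum_{l\neq F}q_{Fl}h_l\Big).
\end{align}
Hence, $N_0([0,T])=\Theta(\log n)$ w.h.p.\ also for rates that depend on $n$, provided that $q_F$ and $\max_kh_k$ stay bounded.

Constant exit rates alone would not suffice. For example, take $F$ and two topologies with no links, all with exit rate $1$. Let each of the latter two jump to $F$ with probability $1/n$, and to the other one otherwise. From a stationary start, w.h.p.\ $F$ is not visited by time $\sqrt{n}$, and so $T>\sqrt{n}$.

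\section{Conclusion}\label{sec:conclusion}
We gave a short proof of the theorem of \cite{smu24} for gossip networks driven by a finite, irreducible, constant-rate CTMC with a fully connected state. The expected number of updated nodes grows at most exponentially, and the weighted ratio of non-updated to updated nodes decays exponentially in expectation. Together, these two facts place the spreading time between two constant multiples of $\log n$ w.h.p., and the same then holds for the number of versions generated in that time.

\end{document}
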